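\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ltil}{\tilde{\mathcal{L}}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Otil}{\tilde{\mathcal{O}}}
\newcommand{\Omtil}{\tilde{\Omega}}

\title{A Short Proof of the Space Lower Bound for\\ Approximating Logistic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

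\begin{abstract}
Dexter, Drineas, and Khanna showed that approximating the logistic loss of a
$d$-dimensional data set to relative error $\epsilon$ takes $\Omtil(d/\epsilon^2)$ bits,
even if its complexity measure $\mu_\yb(\Xb)$ is constant. Their proof invokes the lower
bound for $\ell_1$-subspace sketches, which rests on a spectral analysis of a kernel matrix.
We give a short, self-contained proof. Every Boolean function of $k$ bits is exactly the
difference of two $\ell_1$ norms of size $\Ocal(k^22^{k/2})$, so two loss queries reveal any
entry of its truth table. The hard instances are explicit and have $\mu_\yb(\Xb)=1$, and the
bound holds under the ``for-each'' guarantee. One further step gives an
$\Omtil(d\mu/\epsilon^2)$ bound for data with $\mu_\yb(\Xb)\le\mu$, which also contains
their second lower bound.
\end{abstract}

\section{Introduction}

Fitting a logistic regression model means evaluating one loss function at many parameter
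vectors, so it is natural to ask how much of the data must be kept for this purpose. For a
matrix $\Xb\in\R^{n\times d}$ with rows $\xb_i^T$ and labels $\yb\in\{-1,1\}^n$, the loss at
$\beta\in\R^d$ is
\[
  \Lcal(\beta)=\sum_{i=1}^n\log\bigl(1+e^{-\yb_i\xb_i^T\beta}\bigr).
\]
We study randomized data structures that compress $(\Xb,\yb)$ to a string of bits and later,
given $\beta$, use that string to compute a number $\Ltil(\beta)$ with
\begin{equation}\label{eqn:rel}
  (1-\epsilon)\Lcal(\beta)\le\Ltil(\beta)\le(1+\epsilon)\Lcal(\beta).
\end{equation}
Such a structure is an \emph{$\epsilon$-approximation} if, for each fixed $\beta$,
eqn.~\eqref{eqn:rel} holds with probability at least $2/3$. This is the ``for-each''
guarantee. A lower bound against it also applies to the stronger ``for-all'' guarantee, under
which all queries must succeed simultaneously. Running time and random bits are free.

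The standard example is a \emph{coreset}: a subset of the rows, each with a weight of
$\Ocal(\log nd)$ bits, whose weighted loss serves as $\Ltil$. The size of known coresets is
governed by the following parameter.

\begin{definition}[Complexity measure \cite{MSSW18}]\label{def:mu}
Let $\mathbf{D}_\yb=\operatorname{diag}(\yb)$. Then $\mu_\yb(\Xb)$ is the least $\mu\ge1$
such that $\|(\mathbf{D}_\yb\Xb\beta)^+\|_1\le\mu\,\|(\mathbf{D}_\yb\Xb\beta)^-\|_1$ for every
$\beta\in\R^d$, where the superscripts select the positive and the negative entries.
\end{definition}

The main theorem of Dexter, Drineas, and Khanna \cite[Theorem~1]{DDK24} is that the for-all
guarantee costs $\Omtil(d/\epsilon^2)$ bits when $\epsilon$ is below a small constant,
$d=\Omega(\log 1/\epsilon)$, and $n=\Omtil(d/\epsilon^2)$. Their hard instances have
$\mu_\yb(\Xb)\le4$. This note proves that theorem from first principles.

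\subsection{Our contributions}

\begin{itemize}
\item We prove the $\Omtil(d/\epsilon^2)$ bound for instances with $\mu_\yb(\Xb)=1$ and under
  the for-each guarantee (Theorem~\ref{thm:main}). The only outside facts are Parseval's
  identity and the lower bound for \texttt{INDEX}, both recalled in
  Appendix~\ref{app:prelim}. The coreset bound of \cite{DDK24} follows at once
  (Corollary~\ref{cor:coreset}).
\item The same two lemmas give an $\Omtil(d\mu/\epsilon^2)$ bound for instances with
  $\mu_\yb(\Xb)\le\mu$, provided $d\ge4\log_2(\mu/\epsilon)$ (Theorem~\ref{thm:mu}). For
  constant $\epsilon$ this is \cite[Theorem~3]{DDK24}. A bound in $\epsilon$ and $\mu$
  together is posed there as an open problem. Theorem~\ref{thm:main} does not depend on this
  extension.
\end{itemize}

\subsection{Related Work}

Coresets parametrized by $\mu_\yb(\Xb)$ were introduced in \cite{MSSW18} and improved in
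\cite{MMR21,WY23}. Munteanu and Omlor \cite{MO24} reached
$\Otil(d\,\mu_\yb(\Xb)/\epsilon^2)$ rows. Woodruff and Yasuda \cite{WY23} showed that
mergeable coresets must grow nearly linearly with $\mu_\yb(\Xb)$.

The proof in \cite{DDK24} passes from logistic loss to ReLU loss to the $\ell_1$ norm, and
then cites the subspace sketch bound of Li, Wang, and Woodruff \cite{LWW21}, where the
difficulty lies. That bound is the closest earlier work. It is already a for-each bound, so
what is new in Theorem~\ref{thm:main} is the proof. The argument of \cite{LWW21} shows that
the kernel matrix $(|\langle u,v\rangle|)_{u,v\in\{-1,1\}^k}$ has many eigenvalues of
magnitude at least $2^{k/2}/\operatorname{poly}(k)$. It then truncates the spectrum,
orthogonalizes a subset of the rows, and uses concentration and a shift to make the row
weights nonnegative. The overview in \cite{LWW21} points out how the encoding would work for
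a kernel with orthogonal rows and weights of either sign. We realize this ideal case exactly,
so none of those steps is needed. A bias coordinate lets us build the Hadamard matrix itself
out of absolute values, and a second block of columns holds the negative weights.

Li \cite{Li26} has recently proved an $\Omtil(d^2/\epsilon^2)$ bound for for-all
$\ell_1$-subspace sketches, using a similar eigenvalue estimate together with Talagrand's
inequality, nets, and packing. Li, Lin, and Woodruff \cite{LLW23} treat constant $d$ by
spherical harmonics. These papers and \cite{LWW21} also cover other $\ell_p$ norms. We do not
recover those results, nor the extra factor of $d$ in \cite{Li26}.

The ingredients of our construction are classical. Expanding a Boolean function in parities,
and each parity in threshold gates, is a technique from circuit complexity
\cite{Bruck90,SB91}. Barron \cite{Barron93} uses a continuous analogue. Bubeck et
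al.\ \cite{BELM20} show that ReLU networks approximately memorize $m$ labels on well-spread
points with total weight $\Otil(\sqrt m)$, and Lemma~\ref{lem:fourier} is an exact statement
of this kind on the Boolean cube. Dwork and Yekhanin \cite{DY08} use the Hadamard transform
to reconstruct a database from noisy sums. From \cite{DDK24,LWW21} we keep the rescaling of
logistic loss to ReLU loss, the block diagonal layout, and the reduction from \texttt{INDEX}.

\subsection{Notation}

All labels in our instances equal $-1$, so $\Lcal(\beta)=\sum_i\log(1+e^{\xb_i^T\beta})$, and
we abbreviate $\mu_\yb(\Xb)$ to $\mu(\Xb)$. We write $(u,v)$ for the concatenation of vectors
and $[\Ab;\Bb]$ for $\Ab$ stacked on top of $\Bb$. The symbols $\Otil$ and $\Omtil$ hide
factors polylogarithmic in $n$, $d$, $1/\epsilon$, and $\mu$. As in \cite{DDK24}, input
matrices must have entries of $\Ocal(\log nd)$ bits.

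\section{Space complexity lower bounds}

At large parameter vectors the logistic loss behaves like the ReLU loss
\[
  \Rcal(\beta;\Xb)=\sum_{i}\max\{\xb_i^T\beta,\,0\}.
\]
In this notation, $\mu(\Xb)\le\mu$ means that $\Rcal(-\beta;\Xb)\le\mu\,\Rcal(\beta;\Xb)$ for
all $\beta$. We will store each bit as a difference of two ReLU losses.

\begin{definition}\label{def:encode}
Let $\Qcal\subset\R^h$ be finite. Two matrices $\Pb_+,\Pb_-$ with $h$ columns \emph{encode}
$f:\Qcal\to\{-1,1\}$ \emph{at cost} $W$ if, for all $q\in\Qcal$,
\[
  \Rcal(q;\Pb_+)-\Rcal(q;\Pb_-)=f(q)
  \qquad\text{and}\qquad
  \Rcal(q;\Pb_+)+\Rcal(q;\Pb_-)\le W .
\]
\end{definition}

If $W\le1/(2\epsilon)$, relative errors of $\epsilon$ in the two losses cannot change the sign
of their difference. The next lemma records the consequence. Its proof is a routine reduction
from \texttt{INDEX}, given in Appendix~\ref{app:proofs}.

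\begin{lemma}\label{lem:reduction}
Let $0<\epsilon<1$ and let $\Qcal\subset\R^h$ be finite. Suppose that every
$f:\Qcal\to\{-1,1\}$ is encoded at cost $1/(2\epsilon)$ by matrices $\Pb_+,\Pb_-$ with
$\mu(\Pb_\pm)\le\mu$, at most $r$ rows in total, and $\Ocal(\log nd)$-bit entries. If
$d\ge2h$ and $n\ge dr/(2h)$, then any $\epsilon$-approximation for $n\times d$ inputs with
$\mu(\Xb)\le\mu$ uses $\Omega(d|\Qcal|/h)$ bits in the worst case.
\end{lemma}

\subsection{The lower bound for $\mu_\yb(\Xb)=1$}

It remains to encode $2^k$ signs at a cost of roughly $2^{k/2}$. Put $W_k=24k^22^{k/2}$.

\begin{lemma}\label{lem:fourier}
For every $k\ge1$ and $f:\{0,1\}^k\to\{-1,1\}$ there are matrices $\Ab_+,\Ab_-$ with $k+1$
columns and $(k+3)2^k$ rows in total such that
\[
  \|\Ab_+(v,1)\|_1-\|\Ab_-(v,1)\|_1=f(v)\qquad\text{for all }v\in\{0,1\}^k .
\]
Their entries have $\Ocal(k)$ bits, and the absolute values of all these entries sum to at
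most $W_k$.
\end{lemma}

\begin{proof}
For integers $z$ and $i$, the second difference $\frac12|z-i+1|-|z-i|+\frac12|z-i-1|$ is $1$
if $z=i$ and $0$ otherwise. Multiplying by $(-1)^i$ and summing over $i=0,\dots,k$ gives
\[
  (-1)^z=\sum_{j=-1}^{k+1}c_j\,|z-j|\qquad\text{for }z\in\{0,\dots,k\},
\]
where $c_j\in\frac12\mathbb{Z}$ and $|c_j|\le2$. Substitute this, with $z=u^Tv$, into the
Fourier expansion of $f$:
\begin{equation}\label{eqn:key}
  f(v)=\sum_{u\in\{0,1\}^k}\hat f(u)\,(-1)^{u^Tv}
      =\sum_{u\in\{0,1\}^k}\ \sum_{j=-1}^{k+1}c_j\hat f(u)\,|u^Tv-j| .
\end{equation}
For each pair $u,j$, put the row $c_j\hat f(u)\cdot(u,-j)$ into $\Ab_+$ if $c_j\hat f(u)\ge0$
and into $\Ab_-$ otherwise. Then eqn.~\eqref{eqn:key} is the claimed identity.

By Parseval's identity $\sum_u\hat f(u)^2=1$, so $\sum_u|\hat f(u)|\le2^{k/2}$ by
Cauchy--Schwarz. Since $\|(u,-j)\|_1\le2k+1$, the absolute values of the entries sum to at
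most $2(k+3)(2k+1)2^{k/2}\le W_k$. Each entry is an integer multiple of $2^{-k-1}$ of
magnitude at most $2k+2$, so it has $\Ocal(k)$ bits.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/400$, $d\ge4\log_2(1/\epsilon)$, and $n\ge d/\epsilon^2$. Any
$\epsilon$-approximation to the logistic loss of $n\times d$ inputs uses
\[
  \Omega\left(\frac{d}{\epsilon^2\log^5(1/\epsilon)}\right)
\]
bits in the worst case, even if the input is promised to satisfy $\mu_\yb(\Xb)=1$.
\end{theorem}

\begin{proof}
Let $k$ be the largest integer with $W_k\le1/(10\epsilon)$. We have $k\ge1$ because $W_1<40$.
From $W_k\le1/(10\epsilon)<W_{k+1}$ we get
\begin{equation}\label{eqn:k}
  2^k\le(240\epsilon)^{-2},\qquad k+1\le2\log_2(1/\epsilon),\qquad
  2^k=\Omega\bigl(\epsilon^{-2}/\log^4(1/\epsilon)\bigr).
\end{equation}
Take $h=k+1$ and $\Qcal=\{(v,1):v\in\{0,1\}^k\}$. Given $f$, let
$\Pb_\pm=[\Ab_\pm;-\Ab_\pm]$ with $\Ab_\pm$ from Lemma~\ref{lem:fourier}. Then
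$\Rcal(\beta;\Pb_\pm)=\|\Ab_\pm\beta\|_1$ for every $\beta$. Hence $\mu(\Pb_\pm)=1$, and since
the vectors in $\Qcal$ have $0/1$ entries, the pair encodes $f$ at cost $W_k$. It has
$r=2(k+3)2^k$ rows, so $dr/(2h)\le2d\,2^k\le n$. Also $2h\le d$ and $k\le\log_2n$.
Lemma~\ref{lem:reduction} gives a bound of $\Omega(d\,2^k/(k+1))$ bits, which by
eqn.~\eqref{eqn:k} is the claim.
\end{proof}

Because the hard instances have sparse rows, the bound on bits is also a bound on rows.

\begin{corollary}\label{cor:coreset}
Under the hypotheses of Theorem~\ref{thm:main}, a coreset construction that is an
$\epsilon$-approximation keeps $\Omtil(d/\epsilon^2)$ rows of some input with
$\mu_\yb(\Xb)=1$.
\end{corollary}

\begin{proof}
The hard instances are block diagonal with blocks $\Pb_\pm$ (Appendix~\ref{app:proofs}). A
weighted row is therefore described by its weight, the index of its block, and $k+1$ entries
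of $\Ocal(k)$ bits. A coreset with $s$ rows thus takes $\Ocal(s(k^2+\log nd))=\Otil(s)$ bits,
and the proof of Theorem~\ref{thm:main} shows that these instances need
$\Omtil(d/\epsilon^2)$ bits.
\end{proof}

\subsection{An $\Omtil(d\mu/\epsilon^2)$ lower bound}

When the complexity measure may be as large as $\mu$, about $\mu$ encodings can share the same
columns. We give each one an address, and the query makes the rows at all other addresses
inactive. Small copies of all rows, with both signs, keep the complexity measure bounded. Both
devices are adapted from \cite[Lemma~2.4]{DDK24}.

\begin{theorem}\label{thm:mu}
Let $0<\epsilon\le1/400$, $\mu\ge2$, $d\ge4\log_2(\mu/\epsilon)$, and $n\ge d\mu/\epsilon^2$.
Any $\epsilon$-approximation to the logistic loss of $n\times d$ inputs with
$\mu_\yb(\Xb)\le\mu$ uses $\Omega\bigl(d\mu/(\epsilon^2\log^6(\mu/\epsilon))\bigr)$ bits in
the worst case.
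\end{theorem}

\begin{proof}
Choose $k$ as in the proof of Theorem~\ref{thm:main}. Let $p\ge0$ be the largest integer with
$\lambda:=(p+1)2^p\le\mu-1$, so that $p\le\log_2\mu$ and $2^p=\Omega(\mu/\log\mu)$. Write
$\bar a$ for the bitwise complement of $a\in\{0,1\}^p$. Take $h=k+1+2p$ and
\[
  \Qcal=\bigl\{(v,1,-\bar a,-a)\;:\;v\in\{0,1\}^k,\ a\in\{0,1\}^p\bigr\}.
\]
A function $f:\Qcal\to\{-1,1\}$ consists of one function of $v$ for each address $a$. Let
$\Ab^a_\pm$ be the matrices that Lemma~\ref{lem:fourier} assigns to that function. For
$\sigma\in\{+,-\}$, form $\Bb_\sigma$ by including, for every address $a'$ and every row $\xb$
of $\Ab^{a'}_\sigma$, the two rows $(\pm\xb,\ \|\xb\|_1a',\ \|\xb\|_1\bar a')$. Their inner
products with $q=(v,1,-\bar a,-a)$ are
\[
  \pm\,\xb^T(v,1)-\|\xb\|_1\,\|a-a'\|_1 .
\]
These numbers are nonpositive when $a'\ne a$, and their magnitude is always at most
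$(p+1)\|\xb\|_1$. With $\Bb=[\Bb_+;\Bb_-]$, it follows that
\begin{equation}\label{eqn:address}
  \Rcal(q;\Bb_\sigma)=\|\Ab^a_\sigma(v,1)\|_1
  \qquad\text{and}\qquad
  \|\Bb q\|_1\le2(p+1)2^pW_k=2\lambda W_k .
\end{equation}
Now set $\Pb_\sigma=[\Bb_\sigma;\ \Bb/\lambda;\ -\Bb/\lambda]$. For every $\beta$,
\begin{equation}\label{eqn:balance}
  \Rcal(\beta;\Pb_\sigma)=\Rcal(\beta;\Bb_\sigma)+\|\Bb\beta\|_1/\lambda .
\end{equation}
This quantity lies between $\|\Bb\beta\|_1/\lambda$ and $(\lambda+1)\|\Bb\beta\|_1/\lambda$,
and both bounds are even in $\beta$. Hence $\mu(\Pb_\sigma)\le\lambda+1\le\mu$. The last term
of eqn.~\eqref{eqn:balance} does not depend on $\sigma$, so by eqn.~\eqref{eqn:address} the
pair $\Pb_+,\Pb_-$ encodes $f$ at cost $5W_k\le1/(2\epsilon)$.

The pair has $r=10(k+3)2^{k+p}$ rows, and its entries are rationals of
$\Ocal(k+p)=\Ocal(\log n)$ bits. By eqn.~\eqref{eqn:k}, $dr/(2h)\le10d\,2^{k+p}\le n$ and
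$2h\le4\log_2(\mu/\epsilon)\le d$. Lemma~\ref{lem:reduction} gives a bound of
$\Omega(d\,2^{k+p}/h)$ bits, as claimed.
\end{proof}

Rows again have at most $h$ nonzero entries, so the count in Corollary~\ref{cor:coreset} shows
that coresets need $\Omtil(d\mu/\epsilon^2)$ rows in this range of parameters. This matches
\cite{MO24} in $d$, $\mu$, and $\epsilon$ simultaneously, up to logarithmic factors.

\section{Future work}

We have not optimized the logarithmic factors, and we do not know which of them are necessary.
A second question concerns the for-all guarantee. There the coresets of \cite{MO24} occupy
$\Otil(d^2\mu/\epsilon^2)$ bits, a factor of $d$ more than the bound of
Theorem~\ref{thm:mu}. Li \cite{Li26} gains this factor for $\ell_1$-subspace sketches by
encoding sign vectors in place of signs. It may be possible to shorten that argument with
eqn.~\eqref{eqn:key} and to combine it with the addresses used above.

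\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Fourier expansion}

The $2^k$ functions $v\mapsto(-1)^{u^Tv}$, for $u\in\{0,1\}^k$, are orthonormal under the
uniform measure on $\{0,1\}^k$. So every $f:\{0,1\}^k\to\{-1,1\}$ satisfies
$f(v)=\sum_u\hat f(u)(-1)^{u^Tv}$ with $\hat f(u)=2^{-k}\sum_vf(v)(-1)^{u^Tv}$, and
$\sum_u\hat f(u)^2=1$ (Parseval's identity).

\subsection{The \texttt{INDEX} problem}

\begin{theorem}[see \cite{MNSW95}]\label{thm:index}
A randomized data structure that stores an arbitrary $s\in\{-1,1\}^m$ in $S$ bits, and returns
any requested $s_i$ with probability at least $2/3$, has $S=\Omega(m)$.
\end{theorem}

For completeness we recall the standard proof. Let $s$ be uniform, let $M$ be the stored
string, and let $\rho$ be the random bits. Independence of $s_1,\dots,s_m,\rho$ and Fano's
inequality give $S\ge I(s;M\mid\rho)\ge\sum_iI(s_i;M\mid\rho)\ge m(1-H_2(1/3))$, where $H_2$
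is the binary entropy.

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:proofs}

\begin{proof}
Let $b=\lfloor d/(2h)\rfloor$, so that $b\ge d/(4h)$ and $br\le n$. Read a string of
$b|\Qcal|$ signs as $b$ functions $\Qcal\to\{-1,1\}$, and encode each by a pair
$\Pb_+,\Pb_-$. Let $\Xb$ be the block diagonal matrix with these $2b$ blocks, padded with
zeros to size $n\times d$. The ReLU loss is additive over blocks, so $\mu(\Xb)\le\mu$.

Fix a block $\Pb$ and a vector $q\in\Qcal$, and put $t=16n$. Let $\beta$ equal $tq$ on the
columns of $\Pb$ and zero elsewhere. Since $0\le\log(1+e^z)-\max\{z,0\}\le1$ for all real $z$,
\[
  0\le\Lcal(\beta)/t-\Rcal(q;\Pb)\le n/t=1/16 .
\]
If eqn.~\eqref{eqn:rel} holds at $\beta$, then
\[
  \bigl|\Ltil(\beta)/t-\Rcal(q;\Pb)\bigr|
  \le\epsilon\bigl(\Rcal(q;\Pb)+\tfrac1{16}\bigr)+\tfrac1{16}
  \le\epsilon\,\Rcal(q;\Pb)+\tfrac18 .
\]
To recover a sign $f(q)$, make this query for each of the two blocks that encode $f$ and
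subtract the estimates. The two query vectors depend only on the position of the sign, and not
on the stored string. The result differs from $f(q)$ by at most
$\epsilon\cdot\frac1{2\epsilon}+\frac14<1$, so its sign is $f(q)$.

Finally, keep nine independent copies of the data structure and answer each query by their
median. A query then fails with probability at most $\Pr[\operatorname{Bin}(9,1/3)\ge5]<1/6$,
so both queries succeed with probability at least $2/3$. By Theorem~\ref{thm:index}, the nine
copies take $\Omega(b|\Qcal|)=\Omega(d|\Qcal|/h)$ bits, and hence so does one copy.
\end{proof}

\end{document}
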